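# SURE Beyond Gaussian Errors: How Fine a Resolution Level Can Be Used?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neumann and von Sachs conjectured that Stein's unbiased risk estimate (SURE) can select wavelet thresholds in non-Gaussian regression. We determine how far this is true for levelwise soft thresholding, an equispaced design, and independent errors of known constant variance. We prove an oracle inequality against the best Gaussian thresholds, with leading constant arbitrarily close to one, and give examples matching its remainder.

With $M$ observations per coefficient, the worst-case remainder per coefficient is of order $(M\log M)^{1-q/2}$ under $q>2$ moments. Under an exponential moment its logarithm is of order $-M^{1/3}$. The conjecture therefore holds in this setting on the levels $2^j\le n^{1-\delta}$ if all moments are bounded. Under an exponential moment it extends to $2^j\le cn/\log^3 n$, and in general no further. For Haar wavelets and random signs we find the critical constant. In this example there is a range of levels where all deterministic thresholds have their Gaussian risk, while SURE attains no polynomial rate.

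## 1 Introduction

Wavelet thresholding was designed for Gaussian noise, and its use elsewhere rests on a transfer principle. An empirical coefficient averages many errors, so its tails are nearly normal, and a fixed threshold has nearly its Gaussian risk. Neumann and von Sachs set out this principle for the levels $2^j\le n^{1-\delta}$ in relations (2) and (5) of [NvS95]. In their introduction they conjecture that the threshold choice of Donoho and Johnstone [DJ95], which minimizes Stein's risk estimate [St81], carries over as well. This paper finds the level at which it stops doing so.

We observe $Y_i=f(i/n)+\varepsilon_i$, $i=1,\dots,n$, where $n$ is a power of two and

(C1) the $\varepsilon_i$ are independent, with mean $0$ and variance $1$.

An orthogonal wavelet matrix turns the data into $2^l$ coarse coefficients, with $l\ge1$ fixed, and $2^j$ coefficients on each level $l\le j<\log_2 n$. On a given level we write $d=2^j$, $M=n/d$ and
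$$y_k=\theta_k+z_k,\qquad z_k=\sum_i w_{ki}\varepsilon_i,\qquad k=1,\dots,d .$$
We assume the following for a fixed $K$, as holds for the periodized Haar and Daubechies transforms.

(C2) Each row $(w_{ki})_i$ has at most $KM$ nonzero entries, and $w_{ki}^2\le K/M$. The rows of a level fall into $K$ classes, within each of which the supports are disjoint.

Let $\delta_t(y)=\operatorname{sgn}(y)(|y|-t)_+$ and $\lambda=\sqrt{2\log d}$. The SURE threshold $\hat t$ is the smallest minimizer over $[0,\lambda]$ of
$$U(t)=\sum_k\big\{\min(y_k^2,t^2)+2I(|y_k|>t)-1\big\},$$
and $\hat\theta_k=\delta_{\hat t}(y_k)$. We compare it with the best threshold in Gaussian noise. For $Z\sim N(0,1)$ put
$$r(t,\vartheta)=E(\delta_t(\vartheta+Z)-\vartheta)^2,\qquad R(t)=\sum_k r(t,\theta_k),\qquad R^*(\theta)=\inf_{t\ge0}R(t).$$
We use two tail conditions, the second being (A6) of [NvS95].

(C3) $E|\varepsilon_i|^q\le A$ for some $q>2$.

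(C4) $E|\varepsilon_i|^p\le A^p(p!)^\kappa$ for all integers $p\ge2$. Here we set $\nu=\max\{3,2\kappa-1\}$.

The *sign model* is the Haar transform with $P(\varepsilon_i=\pm1)=1/2$.

**Theorem 1.1** *Assume (C1) and (C2), and let $0<\eta<1/2$. For all $d,M\ge2$ and $\theta\in\mathbb R^d$,*
$$E\|\hat\theta-\theta\|^2\le(1+\eta)R^*(\theta)+C\big(\log^4d+d\,\rho(M)\big),\tag{1}$$
*where*

*(a) $\rho(M)=(M\log M)^{1-q/2}$ under (C3),*

*(b) $\rho(M)=\exp(-cM^{1/\nu})$ under (C4),*

*(c) $\rho(M)=\exp(-(\frac12-\eta)M^{1/3})$ in the sign model.*

*Here $c>0$ depends only on the constants in the assumptions, and $C$ depends on these and on $\eta$.*

The next theorem shows that the order in (a), the power $1/\nu$ in (b) and the constant $1/2$ in (c) cannot be improved. Note that $R^*(0)=0$.

**Theorem 1.2** *Assume (C1) and (C2). Let $\theta=0$ and let $M$ be large. Uniformly in $d$, the risk per coefficient $d^{-1}E\|\hat\theta\|^2$ is at least*

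*(a) $c(M\log M)^{1-q/2}$, for suitable i.i.d. errors with $E|\varepsilon_i|^q\le2$, $q>2$, whose law depends on $M$;*

*(b) $\exp(-CM^{1/(2\kappa-1)})$, for i.i.d. symmetric errors with $P(|\varepsilon_i|>u)=\exp(-c_\kappa u^{1/\kappa})$, $\kappa\ge2$;*

*(c) $\exp(-CM^{1/3})$, whenever (C4) holds with $\kappa=1$ and $|Ez_k^3|\ge c_0M^{-1/2}$ for all $k$ and a fixed $c_0>0$;*

*(d) $\exp(-(\frac12+\eta)M^{1/3})$ in the sign model, for each fixed $\eta>0$.*

*The same bounds hold if $U$ is minimized over $[0,\infty)$.*

Part (c) shows that discreteness is not needed for the exponent $1/3$. Its hypothesis holds, for large $d$ and $M$, for every skewed i.i.d. error law with an exponential moment, if the rescaled filters converge uniformly to a wavelet with $\int\psi^3\ne0$.

To estimate $f$ we keep the coarse coefficients, use SURE on the levels $l\le j\le J$, and discard the rest. Let $\mathcal R(f)$ be the mean squared error averaged over the design points. The Gaussian benchmark is
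$$\mathcal R^*(f)=n^{-1}\Big(2^l+\sum_{l\le j\le J}R^*(\theta_j)+\sum_{j>J}\|\theta_j\|^2\Big),$$
where $\theta_j$ is the signal on level $j$.

Let $\mathcal F_n\ni0$ be classes with $\sup_{\mathcal F_n}\mathcal R^*\asymp n^{-\beta}$, $0<\beta<1$. Besov bodies of smoothness $m>1/p$ give $\beta=2m/(2m+1)$ by [DJ98], provided the discarded levels contribute $O(n^{-\beta})$. We call SURE *efficient* if $\sup_{\mathcal F_n}\mathcal R\le(1+o(1))\sup_{\mathcal F_n}\mathcal R^*$.

**Corollary 1.3** *Assume (C1) and (C2), and let $n\to\infty$ and $M=n2^{-J}\to\infty$.*

*(i) Suppose that the errors have uniformly bounded moments of each order and $2^J\le n^{1-\delta}$ for some $\delta>0$, or that (C4) holds and $M\ge C_0\log^\nu n$ with $C_0$ large. Then, for every $\eta>0$ and uniformly in $f$,*
$$\mathcal R(f)\le(1+\eta)\mathcal R^*(f)+O(n^{-1}\log^5n).$$

*(ii) If $M=o(\log^\nu n)$, then $\mathcal R(0)\ge n^{-o(1)}$ in examples (b), (c) and (d) of Theorem 1.2.*

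*(iii) In the sign model, let $M^{1/3}/\log n\to\tau$. Then $\mathcal R(0)=n^{-\min\{1,\tau/2\}+o(1)}$. SURE is efficient if $\tau>2\beta$, and misses the rate $n^{-\beta}$ if $\tau<2\beta$.*

*(iv) Let $M_q=n^{2\beta/q}(\log n)^{2/q-1}$. Under (C3), SURE is efficient if $M/M_q\to\infty$. If $M/M_q\to0$, it misses the rate $n^{-\beta}$ in example (a) of Theorem 1.2.*

The first case of (i) proves the conjecture under conditions (A1'), (A2') and (A3) of [NvS95]. It needs neither the sparsity pretest nor the sample splitting of [DJ95]. We do not treat unknown variances or dependent errors.

Deterministic thresholds in non-Gaussian noise were studied by Neumann and Spokoiny [NS95], who also consider cross-validation, and by Averkamp and Houdré [AH03], [AH05]. In [AH06] Stein's formula is replaced by one adapted to a known infinitely divisible law.

The closest work we know is that of Fathi, Goldstein, Reinert and Saumard [FGRS22]. They retain the Gaussian formula and bound its bias by Stein kernels and zero-bias couplings, with applications that include soft thresholding. We take from them the use of zero biasing for this purpose. An absolute bias bound does not settle the present question, however. A bias of order $M^{-1/2}$ per coefficient would add $M^{-3/2}$ to the bound on $\mathcal R$, which exceeds $n^{-\beta}$ when $M=n^\delta$ with $\delta$ small. We compare the bias with the risk at the same threshold.

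Section 2 studies how negative the expected criterion can be under pure noise. Section 3 shows that a negative value forces a large risk, and proves Theorem 1.2. Section 4 proves Theorem 1.1 and the corollary. Throughout, $\varphi$ and $\bar\Phi$ denote the standard normal density and upper tail.

## 2 The expected criterion under pure noise

### 2.1 Two identities

Let $z$ have mean $0$ and variance $1$. For $x\ge0$ put
$$G(x)=P(z>x),\quad \mu_p(x)=E(z-x)_+^p,\quad Q(x)=E(z^2-x^2)I(z>x),\quad \sigma(x)=2G(x)-Q(x).$$
If $\theta_k=0$, the $k$th term of $EU(t)$ is the sum of $\sigma(t)$ for $z_k$ and for $-z_k$. Since $Q(x)=\int_x^\infty2uG(u)\,du$,
$$e^{x_2^2/2}Q(x_2)-e^{x_1^2/2}Q(x_1)=-\int_{x_1}^{x_2}xe^{x^2/2}\sigma(x)\,dx .\tag{2}$$

The zero-bias transform $z^*$ of [GR97] has density $p^*(x)=EzI(z>x)$, which is nonincreasing on $[0,\infty)$. It satisfies $Ezg(z)=Eg'(z^*)$ for Lipschitz $g$. Its tail is $G^*=\mu_2+x\mu_1$, while $Q=\mu_2+2x\mu_1$. Hence
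$$\sigma=\mu_2-2(G^*-G).\tag{3}$$

For a coefficient $z=\sum\xi_i$ with $\xi_i=w_i\varepsilon_i$, we may take
$$z^*=z'+\xi_\iota^*,\qquad z'=z-\xi_\iota,\qquad P(\iota=i)=w_i^2 .$$
Here $\xi_i^*=w_i\varepsilon_i^*$, and $\iota$, the $\varepsilon_i$ and the $\varepsilon_i^*$ are all independent; see [GR97]. We write $V_i=|\xi_i|+|\xi_i^*|$ and note that $P(|\varepsilon_i^*|>u)\le E\varepsilon_i^2I(|\varepsilon_i|>u)$.

**Definition 2.1** *For $0<a\le1$ and $\rho\ge0$, the variable $z$ satisfies $H(a,\rho)$ if $\sigma\ge a\mu_2-\rho$ on $[0,\infty)$, both for $z$ and for $-z$.*

By (3), a standard normal variable satisfies $H(1,0)$.

**Lemma 2.2** *(i) $H(a,\rho)$ implies $P(|z|>x)\le2e^{-x^2/2}+2\rho$ for $x\ge0$.*

*(ii) If $\sigma\ge a\mu_2$ on $[0,x_1]$ for both $z$ and $-z$, then $H(a,2e^{-x_1^2/2})$ holds.*

*Proof.* (i) By (2), $Q(x)\le Q(0)e^{-x^2/2}+\rho$. The values of $Q(0)$ for $z$ and $-z$ add up to one. For $x\ge1$ use $G(x)\le Q(\sqrt{x^2-1})$. For $x<1$ the claim is trivial.

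(ii) By (2), $Q(x_1)\le e^{-x_1^2/2}$. For $x>x_1$ we have $\sigma(x)-a\mu_2(x)\ge-2Q(x)\ge-2Q(x_1)$. ∎

In the rest of this section $z$ is one of the $z_k$, and $M$ is large.

### 2.2 Finitely many moments

Assume (C3), and put $\Lambda=M^{1-q/2}$ and $\ell=\sqrt{\log M}$. Then $\sum E|\xi_i|^q\le C\Lambda$. The inequality of Fuk and Nagaev [FN71] gives
$$P(|z|>x)\le2e^{-cx^2}+C\Lambda x^{-q},\tag{4}$$
and the same bound for each $z-\xi_i$. For a large constant $C_1$ it follows that
$$Ez^2I(|z|>C_1\ell)\le C\Lambda\ell^{2-q}.\tag{5}$$

**Lemma 2.3** *Under (C3), $z$ satisfies $H(1/4,\,C(M\log M)^{1-q/2})$.*

*Proof.* By symmetry of the assumptions it suffices to treat the right tail. If $G^*(x)\le G(x)$, then $\sigma(x)\ge\mu_2(x)$ by (3).

Otherwise $G<\mu_2+x\sqrt{\mu_2G}$ by Cauchy–Schwarz, so $G\le(1+x)^2\mu_2$. Hence
$$p^*(x)=\mu_1+xG\le(1+x)^3\mu_2 .$$
Put $h=(1+x)^{-3}/4$ and $e(x)=P(z^*>x,\,V_\iota>h)$. Then $G^*-G\le hp^*(x)+e(x)$, and therefore
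$$\sigma(x)\ge\mu_2(x)/2-2e(x).$$
We have $P(V_i>u)\le C\Lambda u^{2-q}$ for each $i$. We distinguish three ranges.

First let $x\le c_1\ell$. With $\gamma=\min\{1,q-2\}/2$, the Berry–Esseen inequality gives
$$\mu_2(x)\ge G(x+1)\ge\bar\Phi(x+1)-CM^{-\gamma}\ge M^{-\gamma/2}$$
if $c_1$ is small. Thus $e(x)\le C\Lambda\ell^{3(q-2)}\le\mu_2(x)/8$.

Next let $c_1\ell\le x\le C_1\ell$. By (4) and the independence of $z-\xi_i$ and $V_i$,
$$e(x)\le P(V_\iota>x/2)+P(V_\iota>h)\max_iP(z-\xi_i>x/2)\le C\Lambda\big(\ell^{2-q}+\ell^{3(q-2)}M^{-c}\big).$$

Finally, for $x>C_1\ell$ use $\sigma-\mu_2\ge-2Q$ and (5). ∎

### 2.3 Tails of exponential type

Assume (C4). Increasing $\kappa$ if necessary, we take $\kappa\ge2$, so that $\nu=2\kappa-1$. Put $x_0=M^{1/(2\nu)}\le M^{1/6}$.

The formula for cumulants in terms of moments gives $|\operatorname{cum}_p(\varepsilon_i)|\le(2A)^p(p!)^\kappa$. Hence $|\operatorname{cum}_p(z)|\le(p!)^\kappa(C/\sqrt M)^{p-2}$ for $p\ge3$. The lemmas of Rudzkis, Saulis and Statulevičius and of Bentkus and Rudzkis ([DJS22], Theorems 2.3 and 2.5) then state that
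$$P(\pm z>x)\asymp\bar\Phi(x)\quad(0\le x\le c_1x_0),\qquad P(|z|>x)\le Ce^{-c\min\{x^2,\,(x\sqrt M)^{1/\kappa}\}}\quad(x\ge0).\tag{6}$$
By integration, for some $c_2>0$ and all $0\le x\le c_2x_0$,
$$p^*(\pm x)\le C\varphi(x),\qquad \mu_2(x)\ge c(1+x)^{-3}\varphi(x).\tag{7}$$

**Lemma 2.4** *Under (C4), $z$ satisfies $H(1/2,\,\exp(-cM^{1/\nu}))$.*

*Proof.* There is a variable $V$ that is stochastically larger than every $\sqrt M\,V_i$ and has $E\exp(c_3V^{1/\kappa})<\infty$. Its law depends only on $A$, $\kappa$ and $K$. We take it independent of everything else, and arrange that $V\ge v$ and $P(V=v)\ge1/2$ for a constant $v$. Then
$$G^*(x)-G(x)\le P(|z'-x|\le V/\sqrt M).$$
For fixed $u\ge v/\sqrt M$ we also have $P(|z'-x|\le u)\le2P(|z^*-x|\le2u)$.

Let $1+x\le c_4x_0$ with $c_4$ small, and condition on $u=V/\sqrt M$. If $u\le1+x$, then (7) bounds the last probability by $Cu\,\varphi(x)e^{2xu}$, and
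$$2xu\le2\big((1+x)/x_0\big)^{\nu/\kappa}V^{1/\kappa}\le c_3V^{1/\kappa}/2 .$$
The event $u>1+x$ has probability at most
$$C\exp\big(-c_3((1+x)\sqrt M)^{1/\kappa}\big)\le CM^{-1/2}\varphi(x),$$
because $((1+x)\sqrt M)^{1/\kappa}\ge\max\{M^{1/(2\kappa)},\,c_4^{-\nu/\kappa}x^2\}$.

Together with (7), these bounds give
$$G^*(x)-G(x)\le CM^{-1/2}\varphi(x)\le Cc_4^3\,\mu_2(x)\le\mu_2(x)/4 .$$
The same holds for $-z$. Now apply (3) and Lemma 2.2(ii). ∎

### 2.4 Random signs

In the sign model put $h=M^{-1/2}$. Then $z$ takes values in $2h\mathbb Z$, $z'$ takes values in $h+2h\mathbb Z$, and $\xi_\iota^*$ is uniform on $[-h,h]$. Consequently
$$G^*(x)-G(x)=\tfrac12P(z'=x+h),\qquad x\in2h\mathbb Z .$$
Between consecutive lattice points, $G$ is constant and $G^*$ is nonincreasing.

Stirling's formula gives, uniformly for $0\le x=o(M^{1/4})$,
$$G(x)\sim\bar\Phi(x),\qquad P(z'=x+h)\sim2h\varphi(x)\quad(x\in2h\mathbb Z).\tag{8}$$
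Hoeffding's inequality gives $G(x)\le e^{-x^2/2}$ for all $x\ge0$. Hence $\mu_2(x)\sim\varphi(x)g(x)$ uniformly on $[0,2M^{1/6}]$, where
$$g(x)=\int_0^\infty u^2e^{-xu-u^2/2}\,du$$
is decreasing and $g(x)\sim2x^{-3}$ as $x\to\infty$. On this interval (3) yields
$$\sigma(x)\ge\mu_2(x)\Big(1-(1+o(1))\frac{2h}{g(x)}\Big),$$
with equality at lattice points. At $x=bM^{1/6}$ the fraction tends to $b^3$. With Lemma 2.2(ii), this proves the following.

**Lemma 2.5** *In the sign model let $0<\eta<1/2$. For large $M$, $z$ satisfies $H(\eta,\,2\exp(-(1-\eta)^2M^{1/3}/2))$. At the lattice point $t$ nearest to $(1+\eta)M^{1/6}$ we have $\sigma(t)\le-c_\eta t^{-3}\varphi(t)$.*

## 3 Lower bounds

### 3.1 A negative criterion forces a large risk

From now on we write $S(t)=EU(t)$ and $\hat\pi(t)=\#\{k:|y_k|>t\}$. The next lemma needs no independence.

**Lemma 3.1** *Let $\theta=0$. If $S(t)<0$ for some $t\ge0$, then*
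$$E\|\hat\theta\|^2\ \ge\ \frac{S(t)^2}{4\sum_kEz_k^2I(|z_k|>t)}\ \ge\ \frac{S(t)^2}{4d}.$$
*This holds whether $U$ is minimized over $[0,\lambda]$ or over $[0,\infty)$.*

*Proof.* With $\hat Q(x)=\sum(z_k^2-x^2)_+$ we have
$$U(x)=\|z\|^2-d+2\hat\pi(x)-\hat Q(x).$$
Let $t'=\max\{t,\hat t\}$. Then $U(t')\le U(t)$, since either $t'=t$, or $t<\hat t$ and $t$ is admissible. Therefore
$$\hat Q(t)-2\hat\pi(t)\le\hat Q(t')\le2\sum_k|z_k|I(|z_k|>t)\,|\hat\theta_k| .\tag{9}$$
The left side has expectation $-S(t)$. Apply Cauchy–Schwarz to the right side. ∎

### 3.2 Proof of Theorem 1.2

By (C2), each row has at least $M/(2K)$ entries with $w_{ki}^2\ge1/(2KM)$. For symmetric errors we use Lévy's inequality, $P(|z|\ge x)\ge\frac12P(\max_i|\xi_i|\ge x)$. Summing (2) over both signs and all $k$ shows that
$$\Psi(t)=e^{t^2/2}\sum_kE(z_k^2-t^2)_+\qquad\text{satisfies}\qquad\Psi(T)=d-\int_0^Tte^{t^2/2}S(t)\,dt .\tag{10}$$

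(a) Write $\rho=(M\log M)^{1-q/2}$. Let $T=C_1\ell$ as in (5) with $A=2$, and let $D=2T\sqrt{2KM}$. Take symmetric errors with $|\varepsilon_i|=D$ with probability $D^{-q}$. Otherwise let $|\varepsilon_i|$ equal the constant in $(0,1]$ that makes the variance one. Then $E|\varepsilon_i|^q\le2$ and
$$E(z_k^2-T^2)_+\ge3T^2P(|z_k|\ge2T)\ge cT^2MD^{-q}\ge c\rho .$$
By (5), $P(|z_k|>T)\le C\rho/T^2$. Thus $S(T)\le-cd\rho$ for large $M$. Lemma 3.1 and (5) give the claim.

(b) Let $T=bx_0$, with $x_0$ as in Section 2.3 and $b$ a large constant. Then
$$E(z_k^2-T^2)_+\ge P(|z_k|\ge2T)\ge\tfrac12\exp(-Cb^{1/\kappa}x_0^2)\ge2e^{-T^2/2}.$$
So $\Psi(T)\ge2d$. By (10) there is $t\le T$ with $S(t)\le-de^{-T^2/2}$. Apply Lemma 3.1.

(c) We use Cramér's formula ([DJS22], Theorem 2.1 and Appendix A). For each fixed $b$, uniformly on $0\le x\le bM^{1/6}$,
$$P(\pm z_k>x)\sim\bar\Phi(x)\exp(\pm x^3Ez_k^3/6).$$
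Put $T=(12/c_0)^{1/3}M^{1/6}$. We integrate this formula, and use (6) beyond $bM^{1/6}$ with $b$ large. For $t\in\{T/2,T\}$ this gives
$$E(z_k^2-t^2)_+\sim4t^{-1}\varphi(t)\cosh(t^3Ez_k^3/6).$$
The numbers $v_k=T^3|Ez_k^3|/6$ are bounded and at least $2$. Hence
$$\Psi(T)-\Psi(T/2)=\frac{4\varphi(0)}T\sum_k\big(\cosh v_k-2\cosh(v_k/8)+o(1)\big)\ge\frac dT .$$
By (10), $S(t)\le-de^{-T^2/2}/T$ for some $t\le T$. Apply Lemma 3.1.

(d) At the point $t$ of Lemma 2.5 we have $S(t)\le-c\,d\,t^{-3}\varphi(t)$. Hoeffding's inequality gives $Ez_k^2I(|z_k|>t)\le Ct^2\varphi(t)$. Lemma 3.1 yields $E\|\hat\theta\|^2\ge c\,d\,t^{-8}\varphi(t)$. Since $\eta$ is arbitrary, the claim follows. ∎

**Remark 3.1** Risk equivalence for all fixed thresholds does not justify SURE. In the sign model, let $\log^2n\ll n2^{-J}\ll\log^3n$. By (8) and the central limit theorem, $P(\pm z_k>x)\sim\bar\Phi(x)$ uniformly for $x\le3\sqrt{\log n}$ and $j\le J$.

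The map $z\mapsto\delta_t(\vartheta+z)-\vartheta$ is monotone and 1-Lipschitz, and its modulus at $0$ is at most $1+r(t,\vartheta)^{1/2}$. Integration by parts, with Hoeffding's inequality for larger $x$, gives
$$E(\delta_t(\vartheta+z_k)-\vartheta)^2=(1+o(1))\,r(t,\vartheta)+O(n^{-4})$$
uniformly in $t$ and $\vartheta$. So relation (5) of [NvS95] holds for all soft thresholds. Nevertheless $\mathcal R(0)\ge n^{-o(1)}$ by Theorem 1.2(d).

**Remark 3.2** A pretest that replaces $\hat t$ by $\lambda$ when $\|y\|^2$ is below a fixed cutoff, as in [DJ95], does not remove the remainder from (1). Take $\theta=(\vartheta,0,\dots,0)$, so that $R^*(\theta)\le C\log d$, and let $\vartheta\to\infty$. With probability tending to one, SURE is used and the first coefficient contributes the increasing function $t^2+1$ to $U$. On this event (9) holds for the other $d-1$ coefficients. The lower bounds therefore persist up to a constant factor.

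## 4 The oracle inequality

### 4.1 Large thresholds

Let $\chi_t(y)=y-\delta_t(y)$. For $y=\vartheta+z$ put
$$s(t,\vartheta)=E\chi_t(y)^2+2P(|y|>t)-1=\vartheta^2+2P(|y|>t)-E(y^2-t^2)_+ .\tag{11}$$
For standard normal $z$, Stein's identity gives $s=r$.

**Lemma 4.1** *Let $z$ satisfy $H(a,\rho)$, let $0<\eta\le1/2$, and put $b=\min\{|\vartheta|,t\}$. For $t\ge t_0(a,\eta)$ and all $\vartheta$,*
$$(1-\eta)b^2+\tfrac a4E\delta_t(z)^2-2\rho\ \le\ s(t,\vartheta)\ \le\ (1+\eta)b^2+11e^{-t^2/2}+4\rho,\tag{12}$$
$$P(|y|>t)\le17a^{-1}t^2\big(s(t,\vartheta)+2\rho\big).\tag{13}$$

*Proof.* Take $t_0\ge8/\eta$. Since $\chi_t$ is 1-Lipschitz, $|s-b^2|\le2b+2$. This proves (12) if $|\vartheta|\ge4/\eta$. So let $|\vartheta|<4/\eta\le t/2$.

By (11) and Lemma 2.2(i),
$$s\le\vartheta^2+4e^{-(t-|\vartheta|)^2/2}+4\rho .$$
The middle term is at most $11e^{-t^2/2}$ if $|\vartheta|\le1/t$. Otherwise it is at most $4e^{-t^2/8}\le\eta\vartheta^2$, for large $t_0$.

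For the lower bound put $x=t-\vartheta\ge t/2$. The right tail contributes $\sigma(x)-2\vartheta\mu_1(x)$ to $s-\vartheta^2$. Chebyshev's inequality gives $\mu_1(x)^2\le4\mu_2(x)/t^2$ and $\mu_2(t)\le2\mu_2(x)+2\vartheta^2/t^2$. Therefore
$$\sigma(x)-2\vartheta\mu_1(x)\ge\frac a2\mu_2(x)-\rho-\frac{8\vartheta^2}{at^2}\ge\frac a4\mu_2(t)-\rho-\frac{9\vartheta^2}{at^2}.$$
Adding the left tail proves (12).

If $|\vartheta|>t$, then $s+2\rho\ge1$ and (13) is trivial. Otherwise insert
$$(y^2-t^2)_+\le I(|y|>t)+(1+t^2)\delta_t(y)^2$$
into (11). This gives $P(|y|>t)\le s+4t^2(b^2+E\delta_t(z)^2)$, and (13) follows from (12). ∎

We also need a lower tail bound of Kolmogorov's type. The proof is the classical one by grouping.

**Lemma 4.2** *Assume (C3) and let $\eta>0$. If $x$ and $M$ are large and $x^2\le2\sqrt M$, then $P(z_k>x)\ge e^{-(1+\eta)x^2/2}$.*

*Proof.* Fix $b$ with $\bar\Phi(b)/2\ge e^{-(1+\eta/2)b^2/2}$. Split the summands into $g=\lceil x^2/b^2\rceil$ groups whose variances are within $K/M$ of $1/g$. Since $g/M\to0$, the Berry–Esseen inequality shows that each group sum exceeds $b/\sqrt g$ with probability at least $\bar\Phi(b)/2$. If all of them do, then $z_k>x$. Multiply the $g$ probabilities. ∎

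### 4.2 Proof of Theorem 1.1

Put $L=\|\hat\theta-\theta\|^2$. We have $\sum\chi_{\hat t}(y_k)^2\le U(\hat t)+d\le U(0)+d\le2d$. Hence
$$L\le2\|z\|^2+4d.\tag{14}$$
This proves (1) if $d$ or $M$ is bounded, so we may take both large.

In each of the three cases, (C3) holds for some $q$. By Lemmas 2.3–2.5, every $z_k$ satisfies $H(a,\rho)$ with a fixed $a$ and $e^{-\sqrt M}\le\rho\le C\rho(M)$. Put $\Delta=d\rho+\lambda^8$. It suffices to show, for this $a$ and every small $\eta$, that
$$EL\le\big(1+O(\sqrt{\eta/a})\big)R^*+C\Delta .\tag{15}$$
The constants in $O(\cdot)$ will be absolute.

Let $\omega$ be the maximum over $k$ of the $L_2$-Wasserstein distance from $z_k$ to $Z$ and the Kolmogorov distances from $z_k$ and $z_k^*$ to $Z$. By Lyapunov's theorem, the equality of the variances, and the formula $G^*(x)=Ez(z-x)_+$, we have $\omega\to0$ uniformly as $M\to\infty$. The first expression in (11) gives
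$$|s(t,\vartheta)-r(t,\vartheta)|\le7\omega\,(1+r(t,\vartheta)).\tag{16}$$
We also use the standard bounds $r(t,\vartheta)\ge r(t,0)\ge2\bar\Phi(t+1)$.

*Step 1: fluctuations.* Let $\pi=E\hat\pi$. There is an event $\Omega$ with $P(\Omega^c)\le d^{-q/(q-2)}$ on which
$$|\hat\pi(x)-\pi(x)|\le C\big(\lambda\sqrt{\pi(x)}+\lambda^2\big)\qquad\text{for all }x\ge0.\tag{17}$$
To see this, apply Bernstein's inequality within each class of (C2). Do so at the $O(d)$ points where $\pi$ crosses an integer, and for the left limits at those points. Monotonicity covers the remaining $x$.

Since $E|z_k|^q\le C$, Hölder's inequality and (14) give $E[LI_{\Omega^c}]\le C$.

Next, $U(t)=2\hat\pi(t)+\int_0^t2x\hat\pi(x)\,dx-d$. So on $\Omega$, with $D=U(\lambda)-S(\lambda)$,
$$|U(t)-S(t)-D|\le C\big(\lambda^3\sqrt{\pi(t)}+\lambda^4\big),\qquad0\le t\le\lambda.\tag{18}$$

*Step 2: an additive bound.* We show by uniform approximation, as in [DJ95], that
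$$EL\le R^*+o(d)\qquad\text{as }d,M\to\infty,\text{ uniformly in }\theta.\tag{19}$$
We have $L=U(\hat t)+\|z\|^2-d-2\Gamma(\hat t)$, where
$$\Gamma(t)=\sum_k\{z_k\chi_t(y_k)-I(|y_k|\le t)\}.$$
The zero-bias identity gives $|E\Gamma(t)|\le4\omega d$. Further,
$$\sum_kz_k\chi_t(y_k)=\int_0^t\sum_kz_k\operatorname{sgn}(y_k)I(|y_k|>x)\,dx,$$
and the integrand has variance at most $Kd$. With (17) this yields $E\sup_{t\le\lambda}|\Gamma(t)-E\Gamma(t)|\le C\lambda\sqrt d$. Thus $EL\le\inf_{t\le\lambda}S(t)+o(d)$.

Since $R(0)=d$, there is $t$ with $R(t)\le\min\{d,R^*+1\}$. By (16), $S(t)\le R^*+o(d)$. If $t>\lambda$, then
$$U(\lambda)\le U(t)+2\hat\pi(\lambda)\le U(t)+2(U(t)+d)/\lambda^2,$$
so $S(\lambda)\le S(t)+o(d)$. This proves (19).

*Step 3: locating the threshold.* Let $T$ be a large constant, on which the constants $C$ of this step do not depend. If $R^*+\Delta\ge de^{-T^2/2}$, then (19) implies (15). Otherwise define $t_1>T$ by
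$$de^{-t_1^2/2}=R^*+\Delta .$$
Then $t_1\le\lambda$ and $t_1^2\le2\sqrt M$. Put
$$B(t)=\sum_k\min(\theta_k^2,t^2),\qquad N(t)=\sum_kE\delta_t(z_k)^2,\qquad\bar S=S+2d\rho .$$
The function $B$ is nondecreasing, and $B(ut)\le u^2B(t)$ for $u\ge1$.

For $t\le(1-\eta)t_1$ and large $T$ we have $R(t)\ge2d\bar\Phi(t+1)\ge R^*+\Delta$. For larger $t$, (12) applied to normal noise gives $R(t)\ge(1-\eta)^3B(t_1)$. Hence
$$B(t_1)\le(1+O(\eta))R^*.\tag{20}$$

Let $t_2=\min\{(1+\eta)t_1,\lambda\}$. Then $de^{-t_2^2/2}\le1+e^{-\eta T^2}(R^*+\Delta)$. So (12) and (20) give
$$\bar S(t_2)\le B(t_1)+O(\eta)R^*+C\Delta .$$

By (16), $S(t)\ge d\,r(t_0,0)/2$ for $t\le t_0$. With (13), this shows that $\pi\le C\lambda^2\bar S$ on all of $[0,\lambda]$. The right side of (18) is therefore at most $\eta\bar S(t)+C\lambda^8$. Since $U(\hat t)\le U(t_2)$, on $\Omega$ the threshold $\hat t$ lies in the deterministic set
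$$\mathcal T=\{t\in[0,\lambda]:\ \bar S(t)\le B(t_1)+C'\eta R^*+C\Delta\},$$
where $C'$ is absolute.

On $\mathcal T$ we have $\bar S\le Cde^{-t_1^2/2}$. For large $T$ this excludes $t\le t_0$. It also excludes $t_0\le t\le(1-\eta)t_1$, because there (12) and Lemma 4.2 give
$$\bar S(t)\ge\frac a4\sum_kP\big(z_k>(1-\eta/2)t_1\big)\ge\frac a4\,d\,e^{-(1-\eta/2)t_1^2/2}.$$
Thus $t_-:=\inf\mathcal T\ge(1-\eta)t_1$.

*Step 4: the loss.* By (12), $(1-\eta)B+aN/4\le\bar S$ on $\mathcal T$. We also have $B\ge(1-\eta)^2B(t_1)$ there. With (20) it follows that
$$B(t)\le(1+O(\eta))R^*+C\Delta,\qquad N(t)\le O(\eta/a)R^*+C\Delta\tag{21}$$
on $\mathcal T$, and by continuity at $t_-$.

For all $t$, $\vartheta$ and $z$,
$$|\delta_t(\vartheta+z)-\vartheta|\le\min\{|\vartheta|,t\}+|\delta_t(z)|+|z|I(|\vartheta|>t).$$
Indeed, $\delta_t(\vartheta+z)-\delta_t(z)$ lies between $0$ and $\vartheta$, and the left side never exceeds $t+|z|$. The last two terms on the right are nonincreasing in $t$. Minkowski's inequality now gives
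$$\big(E[LI_\Omega]\big)^{1/2}\le\sup_{\mathcal T}B^{1/2}+N(t_-)^{1/2}+B(t_-)^{1/2}/t_- .$$
For $T\ge2/\eta$, this and (21) prove (15). ∎

### 4.3 Proof of Corollary 1.3

Each function $\rho(\cdot)$ in Theorem 1.1 is decreasing, and $\sum_{j\le J}2^j\le2n/M$. Summing (1) over the levels gives
$$\mathcal R(f)\le(1+\eta)\mathcal R^*(f)+C\big(n^{-1}\log^5n+\rho(M)/M\big).$$
In the other direction, $\mathcal R(0)$ is at least $2^l/n$ plus $M^{-1}$ times the bound of Theorem 1.2 on level $J$.

For (i), take $q>2/\delta$ in the first case and $C_0\ge c^{-\nu}$ in the second. Parts (ii) and (iii) follow by substitution, since $\eta$ is arbitrary. For (iv), note that $M^{-q/2}(\log M)^{1-q/2}$ is of order $n^{-\beta}$ at $M=M_q$. It is of smaller order if $M/M_q\to\infty$, and of larger order if $M/M_q\to0$. ∎

## References

[AH03] Averkamp, R. and Houdré, C. (2003). Wavelet thresholding for non-necessarily Gaussian noise: idealism. *Ann. Statist.* **31**, 110–151.

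[AH05] Averkamp, R. and Houdré, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.* **33**, 2164–2193.

[AH06] Averkamp, R. and Houdré, C. (2006). Stein estimation for infinitely divisible laws. *ESAIM Probab. Stat.* **10**, 269–276.

[DJ95] Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90**, 1200–1224.

[DJ98] Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879–921.

[DJS22] Döring, H., Jansen, S. and Schubert, K. (2022). The method of cumulants for the normal approximation. *Probab. Surveys* **19**, 185–270. Numbering as in arXiv:2102.01459.

[FGRS22] Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* **50**, 2737–2766.

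[FN71] Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16**, 643–660.

[GR97] Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7**, 935–952.

[NS95] Neumann, M. H. and Spokoiny, V. G. (1995). On the efficiency of wavelet estimators under arbitrary error distributions. *Math. Methods Statist.* **4**, 137–166.

[NvS95] Neumann, M. H. and von Sachs, R. (1995). Wavelet thresholding: beyond the Gaussian i.i.d. situation. In *Wavelets and Statistics*, Lecture Notes in Statistics **103**, Springer, New York, 301–329.

[St81] Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.
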